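# The Sample Cost of Learning Space Partitions from Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-objective optimizer that partitions its search space must keep one point, whereas a multi-objective optimizer must keep a Pareto set. LaMOO (Zhao et al., 2022) learns its partitions from dominance between samples, with isotropic quadratics as a motivating example. In this paper, we determine how far dominance can go on that example. Take $M>d$ isotropic quadratics centered in the unit ball of $\mathbb R^d$, and ask for a $2^{-T}$ fraction of the ball that contains the whole Pareto set with probability $2/3$. The best algorithm that observes only dominance needs $(M/d)^{\Theta(4^{T/d})}$ samples, up to a factor $O(M^4)$. This holds from $T=1$ to within $O(d)$ of the largest feasible depth. For $M\le d$, a budget linear in $T$ suffices. The upper bound rests on a new result in convex geometry: a $d$-dimensional polytope with $d+k$ vertices lies in a simplex of at most $(C\sqrt k)^d$ times its volume. We find the optimal ratio, up to $C^d$, for every number of vertices and enclosing facets.

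## 1 Introduction

Design problems often have several goals that conflict, such as the accuracy, latency and size of a neural network. Multi-objective optimization (MOO) models them as

$$\min\ f_1(x),\dots,f_M(x)\qquad\text{s.t. } x\in\Omega\subset\mathbb R^d .$$

A point $y$ *dominates* $x$ if it is no worse in every objective and better in at least one. The undominated points form the *Pareto set* $\Omega_P$.

Zhao et al. (2022) approach $\Omega_P$ by repeated halving. Their algorithm LaMOO counts how many samples dominate each sample, labels the better half as good, and fits a classifier. They support this design in two steps. First, for one objective, their Theorem 1 shows that a *parametric* halving oracle improves on random guessing by a factor of order $2^T$ with $O(T^2)$ samples. Second, they observe that quadratic objectives have simple Pareto sets. In particular,

$$f_j(x)=\|x-\mathbf c_j\|^2\quad\Longrightarrow\quad\Omega_P=\operatorname{conv}(\mathbf c_1,\dots,\mathbf c_M).\tag{1}$$

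The family (1) is parametric, since objective values at $d+1$ points determine all the centers. It is natural to hope that the fast rate carries over to partitions learned from dominance.

We show that this depends on whether the objectives outnumber the variables. We take $\Omega$ to be a ball containing the centers, and require the final region to contain all of $\Omega_P$. For $M\le d$ the fast rate is attainable. For $M>d$, every algorithm that observes only dominance pays a cost doubly exponential in $T/d$, with base $M/d$. We match this lower bound, up to the constant in the exponent and a polynomial factor, at all but the last $O(d)$ feasible depths (Theorem 1). When $M$ is superpolynomial and subexponential in $d$ and $T=O(d)$, we also determine the constant, which is $1/2$ (Theorem 2).

The hardest case is $M$ slightly above $d$. There we must enclose a polytope with few vertices in one with few facets, and the bounds known for general convex bodies are too weak. We prove that the dimension in those bounds can be replaced by $\min(M-d,d)$, and that this is optimal (Theorem 3).

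| Feedback | Objectives | Samples for $T$ halvings on (1) |
|---|---|---|
| Values | any $M$ | at most $d+1$ |
| Dominance | $M\le d$ | $O(Md(T+\ln d))$ |
| Dominance | $M>d$ | $(M/d)^{\Theta(4^{T/d})}$, up to $O(M^4)$ |

*Table 1: Sample costs, in the ranges of Theorem 1.*

## 2 Related Work

**Learned space partitions** were developed for one objective by Wang et al. (2020) and Yang et al. (2021), and for several by Zhao et al. (2022; 2024). The guarantees of Yang et al. and Zhao et al. (2022) assume that the partitions are good. We ask what good partitions cost.

**Dominance comparisons** are known to weaken as objectives are added. Teytaud (2007) proves lower bounds for approximating Pareto fronts from nonparametric families. Ilienko and Jin (2026) study when independent random points stop dominating one another. Our bounds concern adaptive samples, a finite-dimensional family, and volume in the search space.

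**Oracle models for convex bodies.** Our lower bound adapts the hiding argument of Elekes (1986) and Bárány and Füredi (1987) to a single hidden vertex. Our algorithm alternates between testing facets and finding vertices, as in exact polytope probing (Dobkin et al., 1986; Gritzmann et al., 1995). Exact probing must visit every facet, which we avoid. Taking finite differences at a randomly perturbed point follows Lee et al. (2018).

**Enclosing polytopes.** Every convex body lies in a simplex of at most $(C\sqrt d)^d$ times its volume, and this is sharp (Galicer et al., 2017). Tikhomirov (2015) proves that a polytope with $d+k\le 2d$ vertices has Banach–Mazur distance at least $cd/\sqrt k$ from the ball. Theorem 3 improves the first bound when $k=o(d)$ and implies the second. To our knowledge, its upper bound is new for $k=o(d)$. The proof combines vertex rounding, as in Beck and Fiala (1981), with a multilevel decomposition modeled on the wavelets of Alpert (1993). The extremal examples are standard in sphere covering (see Böröczky and Wintsche, 2003).

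## 3 Partitions from Dominance: The Optimal Cost

### 3.1 Problem Setting

Let $d\ge2$, let $\Omega=B$ be the closed unit ball, and let the objectives be (1) with unknown centers in $B$. Write $\mu(S)=\operatorname{vol}S/\operatorname{vol}B$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Dominance algorithm).** A dominance algorithm chooses at most $K$ samples in $B$, adaptively and possibly at random. After each sample it sees the full dominance relation among all samples so far. It *reaches depth $T$* if it always outputs a set $S$ with $\mu(S)\le2^{-T}$, and $\Pr(\Omega_P\subseteq S)\ge2/3$ on every instance. Let $K^*=K^*(d,M,T)$ be the least budget that allows this.

Computation is free, and $S$ can be any measurable set. The model covers LaMOO's labels with any classifier, any tree policy based on dominance and visit counts, and leaf sampling that is uniform or driven by dominance numbers. It does not cover hypervolume scores or qEHVI, which read objective values.

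Let $h(u)=\max_j\langle u,\mathbf c_j\rangle$ and $H(y,x)=\{z:\|z-y\|\le\|z-x\|\}$.

**Lemma 1.** *(a) If $y$ dominates $x$, then $\Omega_P\subseteq H(y,x)$. (b) For a unit vector $u$ and $|t|<1$, two samples give a test that passes only if $h(u)\le t$ and fails only if $h(u)\ge t$.*

All proofs are in the Appendix.

### 3.2 Sample Cost under the Optimal Algorithm

For $M>d$ and a small absolute constant $c_0\le 1/2$, put

$$T_{\max}=\frac d2\log_2\frac{c_0\,d}{\ln(2M/d)} .$$

**Theorem 1.** *(a) If $M>d$ and $1\le T\le T_{\max}$, then*

$$\tfrac12\,(M/d)^{c\,4^{T/d}}\ \le\ K^*\ \le\ CM^4\,(M/d)^{C\,4^{T/d}} .$$

*For such $M$ and $d$, no budget reaches depth $T_{\max}+Cd$, because $\Omega_P$ itself can be too large.*

*(b) If $M\le d$, then $K^*\le CMd\,(T+\ln d)$ for every $T\ge1$.*

**Remarks.** At $T=T_{\max}$, the exponent $4^{T/d}\ln(M/d)$ has order $\min(M-d,d)$. We note three consequences.

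*Few extra objectives.* A budget polynomial in $d$ reaches depth $T_{\max}$ if and only if $M=d+O(\log d)$.

*Twice as many objectives as variables.* For $M=2d$ there are $\frac d2\log_2d-O(d)$ feasible halvings. A budget $d^{O(1)}$ achieves at most $\frac d2\log_2\ln d+O(d)$ of them.

*Parametric oracles.* The $(0,\eta)$-oracle of Zhao et al. (2022) halves a region using $m$ samples and fails with probability at most $e^{-m/\eta}$. Suppose that such an oracle used only dominance and kept all of $\Omega_P$. Then $T$ calls would give $K^*\le T\lceil\eta\ln 3T\rceil$. For $M=2d$ and large $d$, this forces $\eta\ge e^{cd}$.

With many objectives, we can identify the exponent exactly.

**Theorem 2.** *Let $d\to\infty$ with $\ln M/\ln d\to\infty$, $\ln M/d\to0$, $T\ge1$ and $T/d\to\lambda<\infty$. Then*

$$K^*=M^{4^{\lambda}/2+o(1)},$$

*and nonadaptive sampling attains this cost.*

In this regime the first halving costs about $\sqrt M$ samples, and every $d$ further halvings raise the cost to the fourth power.

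### 3.3 Enclosing Polytopes with Few Vertices

By Lemma 1, a few comparisons certify a region with few facets. The question is how small such a region can be. Define

$$R(d,M,N)=\sup_Q\ \inf_{P\supseteq Q}\Big(\frac{\operatorname{vol}P}{\operatorname{vol}Q}\Big)^{1/d},$$

where $Q$ and $P$ are $d$-dimensional polytopes, $Q$ has at most $M$ vertices, and $P$ has at most $N$ facets.

**Theorem 3.** *For all $M,N\ge d+1$, with $k=\min(M-d,d)$,*

$$c\sqrt{1+\frac{k}{\ln(2N/d)}}\ \le\ R(d,M,N)\ \le\ C\sqrt{1+\frac{k}{\ln(2N/d)}} .$$

*In particular, the optimal ratio for enclosing simplices has order $\sqrt k$.*

The proof splits the affine functions on $Q$ into orthogonal blocks of dimension at most $3k$. Each block is dominated by one nonnegative affine function on $Q$. We apply the classical bound inside each block, where it costs $\sqrt k$ instead of $\sqrt d$. The dominating functions then let us join the blocks at a total loss of $C^d$.

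## 4 Enclose and Test: A Matching Algorithm

The algorithm keeps a list $V$ of approximate centers. It encloses them in a small region with few facets and tests those facets. A failed test leads to a new center.

**Algorithm 1.** *Inputs:* $M$, $T$ and a facet budget $N$. Set $\varepsilon=2^{-T}/(4Nd)$.

1. Start the list $V$ with $\mathrm{Find}(e_1)$.
2. Choose $P=\{x:\langle u_i,x\rangle\le b_i,\ i\le N\}\supseteq V$ with unit vectors $u_i$ and $\mu(P)\le2^{-T-1}$.
3. Test each $u_i$ at the threshold $t_i=b_i+4\varepsilon$. Thresholds $t_i\ge1$ pass automatically.
4. If all tests pass, return $\{x\in B:\langle u_i,x\rangle\le t_i\text{ for all }i\}$.
5. If $V$ has $M$ entries, return $\emptyset$. Otherwise append $\mathrm{Find}(u_i)$ for one failed test and go to step 2.

**Choosing the Region.** If $V$ lies in a hyperplane, that hyperplane serves as $P$. Otherwise Theorem 3 supplies $P$ when $N$ is large enough.

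**Finding a Center.** The function $h$ is piecewise linear and its gradients are centers. $\mathrm{Find}(u)$ estimates the gradient at a random point near $u$ (Lemma 4).

## 5 Conclusion

For isotropic quadratics in a ball, dominance supports fast halving around the whole Pareto set when $M\le d$. For $M>d$ the cost is doubly exponential in $T/d$, with base $M/d$, and no choice of classifier avoids it. A faster method must read more than dominance or give up part of the Pareto set. We have not determined the optimal polynomial factor in Theorem 1, or the cost for anisotropic quadratics and other domains.

## Appendix A: Proofs

Write $\operatorname{vrad}X=\mu(X)^{1/d}$, and let $Z^\circ$ denote the polar of $Z$. We use the following published results.

- **F1** (Bárány and Füredi, 1988; Carl and Pajor, 1988; Gluskin, 1989). Let $N>d$. The hull of $N$ points of $B$ has $\operatorname{vrad}\le C\sqrt{\ln(2N/d)/d}$. A polytope with at most $N$ facets that contains $B$ has $\operatorname{vrad}\ge c\sqrt{d/\ln(2N/d)}$.
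- **F2** (Blaschke–Santaló; Bourgain and Milman, 1987). An origin-symmetric convex body $Z\subset\mathbb R^m$ satisfies $(c/m)^m\le\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le(C/m)^m$.
- **F3** (Dvoretzky and Rogers, 1950). Such a $Z$ lies in an origin-symmetric parallelotope of volume at most $(Cm)^{m/2}\operatorname{vol}Z$.
- **F4** (Macbeath, 1951). Among convex bodies in $\mathbb R^m$, the ball minimizes the largest fraction of volume covered by the hull of $N$ points of the body.
- **F5** (Vaaler, 1979). An $m$-dimensional linear subspace meets $[-1,1]^M$ in volume at least $2^m$.
- **F6** (Rogers–Shephard and Urysohn; see Schneider, 2014). A convex body $X\subset\mathbb R^d$ satisfies $\operatorname{vol}(X-X)\le4^d\operatorname{vol}X$. It also satisfies $\operatorname{vrad}X\le\mathbb E\max_{x\in X}\langle u,x\rangle$, where $u$ is uniform on the unit sphere.

### A.1 Comparisons and Hidden Centers

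**Proof of Lemma 1.** (a) The halfspace $H(y,x)$ contains every center, so it contains their hull.

(b) Let $r=1-|t|$, and sample $y=(t-r)u$ and $x=(t+r)u$. Then $f_j(x)-f_j(y)=4r(t-\langle u,\mathbf c_j\rangle)$. Let the test pass when $y$ dominates $x$. Passing implies $h(u)\le t$, and $h(u)<t$ implies passing. ∎

**Lemma 2.** *Let $1\le k,p\le m$ be integers. The unit ball of $\mathbb R^m$ contains*

*(a) $m+k$ points whose hull contains the centered ball of radius $\sqrt{k/2}\,/m$;*

*(b) at most $m3^p$ points whose hull contains the centered ball of radius $\sqrt{p/(8m)}$.*

*Proof.* Split $\mathbb R^m$ into orthogonal blocks, and take a centered ball of radius $\rho_i$ in block $i$. If $x$ has block components $x_i$, then $\sum_i\|x_i\|/\rho_i\le\|x\|(\sum_i\rho_i^{-2})^{1/2}$. So the hull of these balls contains the ball of radius $(\sum_i\rho_i^{-2})^{-1/2}$.

For (a), use $k$ blocks of dimensions $1\le m_i\le2m/k$, with an inscribed regular simplex in each. Then $\rho_i=1/m_i$ and $\sum_im_i^2\le2m^2/k$.

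For (b), use $\lceil m/p\rceil\le 2m/p$ blocks of dimension at most $p$. In each, take a maximal $1$-separated set of unit vectors. It has at most $3^p$ points by volume comparison. Every unit vector of the block has inner product at least $1/2$ with one of them, so we may take $\rho_i=1/2$. ∎

**Lemma 3.** *Suppose the hull of $M-1$ points of $B$ contains $\rho B$, where $\rho>0$. Then for $T\ge1$,*

$$K^*\ge\tfrac12\exp\big(\tfrac14\,d\rho^2\,4^{(T-1)/d}\big).$$

*Proof.* Use these points as $\mathbf c_1,\dots,\mathbf c_{M-1}$. Let $\mathbf c_M=z$ be uniform in $sB$, where $s=2^{-(T-1)/d}\le1$.

Fix the algorithm's random seed, and run it on the reference instance with $\mathbf c_M=\mathbf c_1$. Call its output $S_0$. This run has at most $\binom K2$ pairs in which some $y$ dominates some $x$. Each corresponding halfspace $H(y,x)$ contains $\rho B$.

Suppose $z$ lies in all these halfspaces. Then every such dominance also holds when $\mathbf c_M=z$. Now take two distinct samples that were incomparable. The first $M-1$ centers do not all lie on their bisector, so each sample is strictly better in one of those objectives. The two therefore remain incomparable. By induction on the samples, the run with $\mathbf c_M=z$ equals the reference run and outputs $S_0$.

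For $0\le t\le1$, the cap $\{x\in B:x_1\ge t\}$ lies in the ball of radius $\sqrt{1-t^2}$ around $te_1$. Hence $z$ misses any one of the halfspaces with probability at most $q=\exp(-d\rho^2/(2s^2))$. Also $\Pr(z\in S_0)\le2^{-T}/s^d=1/2$. Since $z\in\Omega_P$, averaging over the seed gives

$$\tfrac23\le\tfrac12+\tfrac12K^2q .$$

Thus $K\ge(3q)^{-1/2}$, which implies the claim. ∎

**Lemma 4.** *Let $u$ be a unit vector and $0<\varepsilon\le1/4$. There is a procedure $\mathrm{Find}(u)$ that uses $O(d\ln(Md/\varepsilon))$ samples and returns a point of $B$. With probability at least $1-1/(6M)$, this point is within $\varepsilon$ of a center $\mathbf c$ with $\langle u,\mathbf c\rangle\ge h(u)-2\varepsilon$.*

*Proof.* Draw $w$ uniformly from $u+[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]^d$, and put $\tau=\varepsilon/(3dM^3)$. Every unit normal has a coordinate of size at least $1/\sqrt d$. Conditioning on the other coordinates shows that $w$ is within $\tau$ of a given hyperplane with probability at most $\tau d/\varepsilon$. So with probability at least $1-1/(6M)$, it is farther than $\tau$ from every hyperplane $(\mathbf c_j-\mathbf c_l)^\perp$ with $\mathbf c_j\ne\mathbf c_l$.

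In that case one center $\mathbf c$ attains $h$ throughout $w+\tau B$. Its $i$-th coordinate is $(h(w+\tau e_i)-h(w))/\tau$. Moreover, $\langle u,\mathbf c\rangle\ge h(w)-\varepsilon\ge h(u)-2\varepsilon$.

Using Lemma 1(b) and homogeneity, compute these $d+1$ values of $h$ by bisection, each within $\varepsilon\tau/(2\sqrt d)$. This estimates $\mathbf c$ within $\varepsilon$. Projecting the estimate onto $B$ does not increase the error. ∎

### A.2 Proof of Theorem 1

*Lower bound in (a).* If $d+2\le M\le3d$, apply Lemma 2(a) with $k=\min(M-1-d,d)\ge(M-d)/2$. It gives $d\rho^2\ge(M-d)/(4d)\ge\frac14\ln(M/d)$.

If $M>3d$, apply Lemma 2(b) with $p=\lfloor\log_3((M-1)/d)\rfloor$. Here $p\le d$ because $T_{\max}\ge1$. It gives $d\rho^2\ge p/8\ge c\ln(M/d)$.

In both cases, repeat points until there are $M-1$ and apply Lemma 3.

If $M=d+1$, the claimed bound is at most $1$ for small $c$. At least one sample is needed, since a uniformly random center lies in a fixed output with probability at most $1/2$.

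*Correctness of Algorithm 1.* Assume for now that step 2 is always possible. Since $V\subset B$, all thresholds exceed $-1$, so the tests are defined. The ball contains the double cone over its equator, so a slab of width $4\varepsilon$ covers at most a fraction $2\varepsilon d$ of it. Hence the output always has measure at most $2^{-T-1}+2N\varepsilon d=2^{-T}$. Any output from step 4 contains $\Omega_P$.

There are at most $M$ calls to Find, and all succeed with probability at least $5/6$. Suppose they do. After a failed test of $u_i$, the center found satisfies $\langle u_i,\mathbf c\rangle\ge b_i+2\varepsilon$. Every earlier one satisfies $\langle u_i,\mathbf c\rangle\le b_i+\varepsilon$. The centers found are therefore distinct, and no test can fail once $M$ have been found. So the algorithm ends in step 4. Its sample cost is always

$$O\big(MN+Md\,(T+\ln(MNd))\big).\tag{2}$$

*Part (b).* At most $d$ points always lie in a hyperplane, so $N=2$ works in (2).

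*Upper bound in (a).* We use Theorem 3, which is proved independently in A.4. Note that $\min(M-d,d)\ln(2M/d)\le2d\ln(M/d)$. By Theorem 3 and F1, any $M$ points of $B$ lie in an intersection $P$ of $N>d$ halfspaces with

$$(\operatorname{vrad}P)^2\le C_1\Big(\frac{\ln(2M/d)}{d}+\frac{\ln(M/d)}{\ln(2N/d)}\Big),$$

where $C_1\ge1$ is absolute. Take $c_0=1/(8C_1)$ and $N=\lceil d\,(M/d)^{8C_14^{T/d}}\rceil$. For $T\le T_{\max}$ the right side is at most $4^{-T/d}/4$. So $\mu(P)\le2^{-T-1}$, and step 2 is possible. Substituting this $N$ and $T\le d^2$ into (2) gives the bound.

*Larger depths.* Take $\Omega_P=\operatorname{conv}(0,e_1,\dots,e_d)$ if $M\le3d$, and the hull from Lemma 2(b) otherwise. Either has $\operatorname{vrad}\ge c\sqrt{\ln(2M/d)/d}$, so its measure exceeds $2^{-T_{\max}-Cd}$. ∎

### A.3 Proof of Theorem 2

Put $\delta=\sqrt{2\ln M/d}$. Then $\delta\to0$, $\delta\sqrt d\to\infty$ and $d=M^{o(1)}$. A coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(d-3)/2}$. So for each fixed $b>0$,

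$$\Pr\big(\langle u,e_1\rangle\ge\sqrt b\,\delta\big)=M^{-b+o(1)}.\tag{3}$$

The same estimate holds in dimension $d-1$.

*Lower bound.* Fix $0<b<1$ and draw $M-1$ independent uniform unit vectors. Take a $(1/d)$-net of the sphere with at most $(3d)^d$ points. By (3), a given net point has inner product below $\sqrt b\,\delta$ with all the vectors with probability at most $\exp(-M^{1-b-o(1)})$. A union bound shows that for some choice of the vectors, their hull contains the ball of radius $\sqrt b\,\delta-1/d$. Lemma 3 gives $K^*\ge M^{b4^\lambda/2-o(1)}$. Now let $b\uparrow1$.

*Upper bound.* Fix $0<s<2^{-\lambda}$ and $\beta>1/(2s^2)$. In one *round*, draw $\lceil M^\beta\rceil$ independent uniform unit vectors $u_i$, and sample all points $tu_i$ with $t\in\{0,\frac1{2d},\frac2{2d},\dots,1\}$. Whenever $y$ dominates $x$, discard the complement of $H(y,x)$. No Pareto point is discarded.

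Fix $z\in B$ at distance at least $s$ from $\Omega_P$. We claim that a round discards $z$ with probability $1-o(1)$, uniformly in $z$ and the centers.

Choose a unit vector $e$ with $\langle e,z-\mathbf c_j\rangle\ge s$ for all $j$. Let $u_+$ and $u_-$ be the drawn vectors with the largest and smallest inner product with $e$. Let $w$ be the component of $u_+-u_-$ orthogonal to $e$. Given all the numbers $\langle e,u_i\rangle$, the components orthogonal to $e$ are independent and have uniform directions. In particular, $w$ has a uniform direction in $e^\perp$. By (3), union bounds and Chebyshev's inequality, the following hold with probability $1-o(1)$:

- $\langle e,u_\pm\rangle=\pm(\sqrt\beta+o(1))\delta$;
- $\|w\|\le\sqrt2+o(1)$, and $\langle w,\mathbf c_j\rangle\le(\sqrt2+o(1))\delta$ for all $j$;
- $\langle w,z\rangle=o(\delta)$;
- $|\langle u_\pm,v\rangle|=O(\delta)$ for all $v\in\{z,\mathbf c_1,\dots,\mathbf c_M\}$.

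On this event, for a constant $\gamma>0$, all large $d$ and all $j$,

$$\langle u_+-u_-,z-\mathbf c_j\rangle\ge\big(2s\sqrt\beta-\sqrt2-o(1)\big)\delta\ge\gamma\delta .$$

Consider the samples $y=u_-/2$ and $x=(\frac12+\tau)u_+$, where $\tau$ is the multiple of $1/(2d)$ nearest to $\langle u_+-u_-,z\rangle-\gamma\delta/2$. Since $\tau=O(\delta)$, every $v$ in the list above satisfies

$$\|x-v\|^2-\|y-v\|^2=\tau-\langle u_+-u_-,v\rangle+O(\delta^2).$$

This is positive at every center and negative at $z$. So $y$ dominates $x$ and $z$ is discarded, proving the claim.

Run $\lceil T\rceil+3$ independent rounds. For large $d$, the surviving points at distance at least $s$ from $\Omega_P$ have expected measure at most $2^{-T-3}$. With probability at least $3/4$, their measure is at most $2^{-T-1}$.

By F6 and (3), $\operatorname{vrad}(\Omega_P+sB)\le s+o(1)$. So the other points also have measure at most $2^{-T-1}$ for large $d$. Output the surviving set if its measure is at most $2^{-T}$, and $\emptyset$ otherwise. The cost is $M^{\beta+o(1)}$. Finally, let $s\uparrow2^{-\lambda}$ and $\beta\downarrow4^\lambda/2$. ∎

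### A.4 Proof of Theorem 3

For a finite set $U$ in a Euclidean space, let $Y(U)$ be the set of $y$ in that space with $|\langle u,y\rangle|\le1$ for all $u\in U$. The next lemma is the classical bound.

**Lemma 5.** *Let $Z\subset\mathbb R^m$ be an origin-symmetric convex body and $p\ge1$ an integer. There is $U\subset Z^\circ$ with $|U|\le m3^p$ and $\operatorname{vol}Y(U)\le(C(1+m/p))^{m/2}\operatorname{vol}Z$.*

*Proof.* We may assume $p\le m$. By Lemma 2(b) and F4, there is $U\subset Z^\circ$ of this size with $\operatorname{vol}\operatorname{conv}U\ge(p/(8m))^{m/2}\operatorname{vol}Z^\circ$. The set $Y(U)$ is the polar of $\operatorname{conv}(\pm U)$. Apply F2 to both $Y(U)$ and $Z$. ∎

The following decomposition is the main step. Inequalities, absolute values and the product $\circ$ of vectors are taken coordinatewise.

**Lemma 6.** *Let $L\subseteq\mathbb R^M$ be a subspace of codimension $k-1$ that contains the all-ones vector $\mathbf 1$. There are an orthogonal decomposition $L=\bigoplus_aW_a$ with $1\le n_a:=\dim W_a\le3k$, vectors $w_a\in L$, and weights $\theta_a>0$ such that*

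*(i) $|u|\le w_a$ for every $u\in W_a\cap[-1,1]^M$;*

*(ii) $\sum_a\theta_aw_a\le\mathbf 1$;*

*(iii) $\prod_a\theta_a^{n_a}\ge2^{-24M}$.*

*Proof.* Let $D\ge0$ be the least integer with $2^Dk\ge M$. Since $k\le M$, we have $2^Dk\le2M$. We build a complete binary tree of height $D$. Each node $a$ carries a nonnegative vector $w_a\in L$ and a set $G_a$ of coordinates on which $w_a=1$. The root carries $\mathbf 1$ and all $M$ coordinates.

To split a node $a$, consider the polytope

$$\Big\{t\in[0,1]^M:\ t\circ w_a\in L,\quad \sum_{i\in G_a}t_i=|G_a|/2\Big\}.$$

It contains $\frac12\mathbf 1$ and is cut from the cube by $k$ linear equations. So it has a vertex $t$ with at most $k$ fractional coordinates. Give the two children the data

$$\big(t\circ w_a,\ \{i\in G_a:t_i=1\}\big)\quad\text{and}\quad\big((\mathbf 1-t)\circ w_a,\ \{i\in G_a:t_i=0\}\big).$$

The two sets are disjoint and have size at most $|G_a|/2$ each. Together they omit at most $k$ elements of $G_a$. The two vectors sum to $w_a$, so the vectors on each level of the tree sum to $\mathbf 1$.

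Let $L_a$ consist of the vectors of $L$ supported in $G_a$. Then $|G_a|-k\le\dim L_a\le|G_a|$. At a leaf put $W_a=L_a$, which has dimension at most $M/2^D\le k$. At a node with children $a',a''$, let $W_a$ be the orthogonal complement of $L_{a'}\oplus L_{a''}$ in $L_a$. Then

$$n_a\le|G_a|-(|G_{a'}|-k)-(|G_{a''}|-k)\le3k .$$

The spaces $L_{a'}$ and $L_{a''}$ are orthogonal because their supports are disjoint. By induction, the spaces $W_a$ decompose $L$ orthogonally. Property (i) holds because $W_a$ is supported in $G_a$, where $w_a=1$.

For a node at height $\ell$ above the leaves, put $\theta_a=2^{-\ell-1}$. Summing level by level gives (ii). There are $2^{D-\ell}$ nodes at height $\ell$, so

$$\sum_an_a\log_2(1/\theta_a)\le3k\,2^D\sum_{\ell\ge0}(\ell+1)2^{-\ell}\le24M .$$

This is (iii). Discarding the nodes with $n_a=0$ preserves all three properties. ∎

**Upper bound.** We prove two statements about the ratio $(\operatorname{vol}P/\operatorname{vol}Q)^{1/d}$.

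- **(A)** For each integer $p\ge1$, some $P\supseteq Q$ with at most $5d\,3^p$ facets has ratio at most $C\sqrt{1+k/p}$.
- **(B)** Some simplex $P\supseteq Q$ has ratio at most $C\sqrt k$.

These suffice: use (B) when $N<15d$, and (A) with $p=\lfloor\log_3(N/(5d))\rfloor$ otherwise.

If $M>2d$, then $k=d$ and both statements are classical. A translate of $Q-Q$ contains $Q$, so F6 and Lemma 5 give (A). For (B), use F6 and F3, and note that $[0,1]^d$ lies in the simplex $\operatorname{conv}(0,de_1,\dots,de_d)$ of volume $d^d/d!\le e^d$.

Now let $M=d+k\le2d$ and $n=d+1$. Write $Q=\operatorname{conv}(\mathbf c_1,\dots,\mathbf c_M)$, allowing repeated points. Identify an affine function $u$ on $\mathbb R^d$ with the vector $(u(\mathbf c_j))_j$. These vectors form an $n$-dimensional subspace $L\subseteq\mathbb R^M$ that contains $\mathbf 1$ and has codimension $k-1$. Apply Lemma 6 to it.

For $x\in\mathbb R^d$, define $\hat x\in L$ by $\langle u,\hat x\rangle=u(x)$ for all $u\in L$. This is an affine bijection onto $\{y\in L:\langle\mathbf 1,y\rangle=1\}$. For convex $X$, let $\hat X$ be the pyramid with apex $0$ over the image of $X$. Its $n$-dimensional volume is a fixed multiple of $\operatorname{vol}X$.

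The vector $\hat{\mathbf c}_j$ is the orthogonal projection of $e_j\in\mathbb R^M$ onto $L$. By the Cauchy–Binet formula, the squared determinants of the $n$-element subfamilies of these vectors sum to $1$. Hence

$$n!\operatorname{vol}\hat Q\ge\tbinom Mn^{-1/2}\ge2^{-d}.\tag{4}$$

Let $Z_a$ be the polar of $W_a\cap[-1,1]^M$ within $W_a$. By F5 and F2,

$$\operatorname{vol}Z_a\le(C/n_a)^{n_a}.\tag{5}$$

*Proof of (A).* Lemma 5 and (5) give sets $U_a\subset W_a\cap[-1,1]^M$ with $|U_a|\le n_a3^p$ and

$$n_a!\operatorname{vol}Y(U_a)\le(C(1+k/p))^{n_a/2},$$

where $Y(U_a)$ is taken in $W_a$. Define

$$P=\Big\{x:\ |u(x)|\le w_a(x)\ \text{ for all $a$ and }u\in U_a,\qquad\sum_a\theta_aw_a(x)\le1\Big\}.$$

This uses at most $2n3^p+1\le5d\,3^p$ linear inequalities. By (i) and (ii), every $\mathbf c_j$ satisfies them, so $P\supseteq Q$.

Consider the norm $\|y\|_*=\sum_a\theta_a\max_{u\in U_a}|\langle u,y\rangle|$ on $L$. Its unit ball contains $\hat P$. For any norm on an $m$-dimensional space, the integral of $e^{-\|y\|}$ equals $m!$ times the volume of the unit ball. Our integral factors over the orthogonal blocks. With (iii), this gives

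$$n!\operatorname{vol}\hat P\le\int_Le^{-\|y\|_*}dy=\prod_a\theta_a^{-n_a}\,n_a!\operatorname{vol}Y(U_a)\le(C(1+k/p))^{n/2}.$$

Divide by (4) and take $d$-th roots. Since $(1+k/p)^{1/d}\le2$, statement (A) follows.

*Proof of (B).* By F3, each $Z_a$ lies in a parallelotope $Y(U_a)$ of volume at most $(Cn_a)^{n_a/2}\operatorname{vol}Z_a$. Here $U_a\subset W_a\cap[-1,1]^M$ is now a basis of $W_a$. The parallelotope has volume $2^{n_a}/|\det U_a|$, so (5) gives $|\det U_a|\ge(cn_a)^{n_a/2}$.

For signs $\sigma_u=\pm1$, define $n$ vectors of $L$ by

$$z_u=\frac{\theta_a}{2n_a}(w_a+\sigma_uu),\qquad u\in U_a .$$

For every choice of signs, (i) and (ii) give $z_u\ge0$ and $\sum_uz_u\le\mathbf 1$. For independent uniform signs, multilinearity of the determinant and (iii) give

$$\Big|\mathbb E\Big[\det(z_u)\prod_u\sigma_u\Big]\Big|=\prod_a\Big(\frac{\theta_a}{2n_a}\Big)^{n_a}|\det U_a|\ge(c/k)^{n/2}.$$

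Fix signs with $|\det(z_u)|\ge(c/k)^{n/2}$, and write $\mathbf 1=\sum_u\beta_uz_u$. Since $z_u\ge0$ and $\sum_uz_u\le\mathbf 1$, some coefficient $\beta_v$ is at least $1$. Replace $z_v$ by the nonnegative vector $\mathbf 1-\sum_{u\ne v}z_u$. This multiplies the determinant by $\beta_v$.

We now have $d+1$ linearly independent affine functions that are nonnegative on $Q$ and sum to $1$. They are the barycentric coordinates of a simplex $P\supseteq Q$, and

$$n!\operatorname{vol}\hat P=|\det(z_u)|^{-1}\le(Ck)^{n/2}.$$

Together with (4), this proves (B).

**Lower bound.** Let $Q$ be the hull from Lemma 2(a), with $d+k\le M$ vertices. By F1, $\operatorname{vrad}Q\le C/\sqrt d$. Any $P\supseteq Q$ contains the ball of radius $\sqrt{k/2}\,/d$. If $P$ has at most $N$ facets, F1 gives

$$\operatorname{vrad}P\ge c\sqrt{\frac{k}{d\ln(2N/d)}} .$$

Hence $R(d,M,N)\ge c\sqrt{k/\ln(2N/d)}$. Since also $R(d,M,N)\ge1$, the theorem follows. ∎

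**Tikhomirov's bound as a consequence.** Suppose $\rho B\subseteq Q\subseteq B$ and $Q$ has $d+k\le2d$ vertices. For the simplex $P$ from (B), F1 gives $c\rho\sqrt d\le\operatorname{vrad}P\le C\sqrt{k/d}$. Thus $\rho\le C\sqrt k/d$.
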